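\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
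\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Universality of eigenvectors in total variation]{Sharp threshold for the universality in total variation of the eigenvectors of sample covariance matrices with a general dependence structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sample covariance matrices whose $n$ i.i.d.\ columns satisfy a Poincar\'e inequality and contain a small Gaussian noise. An observer receives all the eigenvalues, and the projections of all the eigenvectors on a known subspace of dimension $r$ drawn at random. We ask how large $r$ must be for the dependence between the coordinates to become visible. For $r\le n^{3/4-\eps}$ and a regular spectrum, we prove that the law of the observation is asymptotically determined, in total variation, by the covariance of the columns and by the covariances of their squared norms on its eigenspaces. The exponent $3/4$ is optimal.

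As an application, for isotropic columns, $n^{3/4-\eps}$ generic rows of the eigenvector matrix are asymptotically Haar distributed and independent of the spectrum in total variation.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a $p\times n$ random matrix with i.i.d.\ columns, and let $K=\frac1nXX^\top$. When $p$ and $n$ are large and comparable, the empirical spectral distribution (ESD) of $K$ is close to a deformed Mar\v cenko--Pastur law \cite{MP67}, which involves the columns through their covariance only. The coordinates of a column may depend on each other in any way, as long as its quadratic forms concentrate \cite{BZ08}.

The resolvent of $K$ carries information on the eigenvectors as well. For concentrated columns, \cite{LC21} found a deterministic equivalent of this matrix, and Chouard \cite{Cho22} made it quantitative near the real axis. It follows that the eigenvector empirical spectral distribution (VESD) in any given direction is, to first order, also governed by the covariance. Optimal local laws have since been proved in this setting \cite{FMPW26,MM26}, as well as Tracy--Widom fluctuations \cite{CLy26}.

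One VESD thus shows little of the dependence structure. The VESDs in all directions amount to the matrix $K$ itself, from which two laws with the same covariance can often be told apart with probability tending to one. We ask where the transition takes place. Suppose that an observer knows exactly the ESD, and the VESD in every direction of a generic subspace of dimension $r$, and may apply any test to them. What can be learned about the law of the columns?

We show that the transition occurs at $r=n^{3/4}$. Below this threshold, nothing is visible beyond the covariance and an explicit family of fourth moments, which reduces to one number for isotropic columns. Above it, a simple test separates two laws for which these quantities agree.

The result also bears on Silverstein's question of how close the eigenvector matrix is to a Haar matrix \cite{Sil89}. For independent entries, the known answers include central limit theorems for one VESD \cite{Sil89,BMP07}. They also include, for Wigner or covariance matrices, the asymptotic normality of a bounded or slowly growing number of eigenvector coordinates \cite{TV12,BY17,MY22}. Those results allow deterministic directions and need no noise, so ours does not contain them. In exchange we treat $n^{7/4-\eps}$ coordinates and all the eigenvalues at once, in total variation, and with dependent entries.

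Total variation limits for the whole matrix $K$ are classical when $p^3\ll n$, see \cite{BG18}. The closest work that we know is that of Chen and Li \cite{CLi26}, in the line of \cite{HKK+26}. They show that a symmetric matrix which low degree polynomials cannot distinguish from a Gaussian one has, after adding noise, nearly the same spectrum in total variation. They also show that this principle fails for eigenvector tests.

Our main tool is a deterministic description of the derivatives of an invariant function smoothed by the heat flow (Theorem \ref{Structure}). Rotations between singular vectors with close singular values are almost symmetries of the matrix. Inverting their Casimir operator forces the derivatives, up to a negligible error, into a small explicit space of tensors.

The other tools are borrowed. We replace the columns one at a time by Lindeberg's method \cite{Cha06}. We expand with the Stein kernels that \cite{CFP19,Fat21} built from a Poincar\'e inequality, and we exclude outliers by comparing moments of resolvents as in \cite{BvH24}. Invariant theory was applied to testing problems in \cite{KMW24}.

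\section{Setting}

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tensor, and $\op{\cdot}$ for the spectral norm. A random vector $y$ has Poincar\'e constant $C_P$ if $\Var\psi(y)\le C_P\,\E\|\nabla\psi(y)\|^2$ for all locally Lipschitz $\psi$.

If $K$ has eigenvalues $\lambda_a$ and orthonormal eigenvectors $u_a$, its ESD and its VESD in the direction $u$ are
\[\mu_K=\frac1p\sum_a\delta_{\lambda_a},\qquad \mu_{K,u}=\sum_a(u^\top u_a)^2\delta_{\lambda_a}.\]
The \emph{observation of $K$ along a subspace} $E\subset\R^p$ is $\big(\mu_K,(\mu_{K,u})_{u\in E}\big)$. When the spectrum is simple, it consists of the eigenvalues and of the projection on $E$ of each eigenvector, up to sign.

For a fixed $E$ and two random matrices $K,K'$, we denote by $d_E(K,K')$ the total variation distance between the laws of their observations along $E$. The symbol $\E_E$ stands for the average over a uniformly distributed subspace $E$ of dimension $r$. The distance is computed before this average, so the observer knows $E$.

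\subsection{Main results}
Let $Y,Y'\in\R^{p\times n}$ have i.i.d.\ columns distributed as two vectors $y,y'$. Let $Z$ be an independent matrix of standard Gaussian variables, let $\sigma\in(0,1]$, and set
\[K=\frac1n(Y+\sigma Z)(Y+\sigma Z)^\top,\qquad K'=\frac1n(Y'+\sigma Z)(Y'+\sigma Z)^\top.\]

\begin{ass}\label{Ass}
For some constant $A\ge1$:
\begin{enumerate}
\item $y$ and $y'$ are centered, with the same covariance $\Sigma$ and Poincar\'e constant $C_P$.
\item $\gamma=p/n$, $|1-\gamma|$ and the eigenvalues of $\Sigma$ belong to $[A^{-1},A]$.
\item Let $\nu=\mathrm{MP}(\gamma)\boxtimes\mu_\Sigma$ be the deformed Mar\v cenko--Pastur law. The support of $\nu|_{(0,\infty)}$ is a union of subintervals of $[A^{-1},A]$ of length at least $A^{-1}$, and $A^{-1}|I|^{3/2}\le\nu(I)\le A|I|$ for every interval $I$ in this support.
\end{enumerate}
\end{ass}

The Poincar\'e inequality holds for Lipschitz images of Gaussian vectors, the basic examples in \cite{Cho22}. It holds for every log-concave vector with $C_P=O(\log p)$ \cite{Kla23}. Condition (3) allows square root edges and forbids isolated spikes. It is satisfied when $\Sigma$ is a multiple of $I_p$.

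Let $P_1,P_2,\dots$ be the projectors on the eigenspaces of $\Sigma$, with ranks $p_1,p_2,\dots$, and define $\dd\ge0$ by
\[\dd^2=\sum_{a,b}\frac1{p_ap_b}\Big(\Cov\big(\|P_ay\|^2,\|P_by\|^2\big)-\Cov\big(\|P_ay'\|^2,\|P_by'\|^2\big)\Big)^2.\]

\begin{thm}\label{Main}
For every $\eps>0$ there are $c=c(\eps)>0$ and $C=C(\eps,A)$ with the following property. Under Assumptions \ref{Ass}, if $C_P\le n^c$, $\sigma\ge n^{-c}$ and $r\le n^{3/4-\eps}$, then
\[\E_E\,d_E(K,K')\le C\big(\sigma^{-4}\dd+n^{-c}\big).\]
\end{thm}

The third moments of $y$ and $y'$ need not agree, and neither do their other fourth moments. The exponent cannot be improved.

\begin{thm}\label{Sharp}
Let $p=\lfloor n/2\rfloor$, $\Sigma=I_p/2$ and $\sigma^2=1/2$, and let $y'$ be Gaussian. There is a vector $y$ with bounded Poincar\'e constant and $\dd=0$ such that $\E_E\,d_E(K,K')\to1$ whenever $r/n^{3/4}\to\infty$.
\end{thm}

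\begin{rem}
The average over $E$ is needed: in the example of Theorem \ref{Sharp}, the limiting variance of $\sqrt n(K_{11}-1)$ differs from its Gaussian value, so one coordinate axis already gives a nontrivial test. Some smoothness is needed too. Without noise, $\Tr K$ is constant when $y$ is uniform on a sphere, and has a density after an arbitrarily small randomization of the radius. We do not treat the window between $n^{3/4-\eps}$ and $n^{3/4}$.
\end{rem}

\subsection{Application to isotropic columns}
When $p<n$, let $\lambda$ be the ordered spectrum of $K$, and $U$ its matrix of eigenvectors, with independent uniform signs. Let $O$ be an independent Haar matrix of $O(p)$, and let $B_E\in\R^{p\times r}$ be an orthonormal basis of $E$.

\begin{cor}\label{Haar}
In the setting of Theorem \ref{Main}, let $\Sigma$ be a multiple of $I_p$.
\begin{enumerate}
\item If $p<n$, then $\E_E\,d_{TV}\big((\lambda,B_E^\top U),(\lambda,B_E^\top O)\big)\le Cn^{-c}$.
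\item If $\sigma$ and $C_P$ are fixed, then $\E_E\,d_E(K,K')\to0$ if and only if $\Var\|y\|^2-\Var\|y'\|^2=o(p)$.
\end{enumerate}
\end{cor}

Since $\sigma$ may decay polynomially, the noise can be removed for smooth independent entries, for instance logistic ones.

\begin{cor}\label{NoNoise}
Let $X$ have i.i.d.\ centered entries of variance one, with a fixed density $e^{-V}$ satisfying a Poincar\'e inequality. Assume that $V$ is smooth with bounded derivatives of all positive orders, and that $A^{-1}\le p/n\le1-A^{-1}$. Then Corollary \ref{Haar}(1) holds for $K=\frac1nXX^\top$, with a constant $C$ that also depends on $V$.
\end{cor}

\subsection{Organization of the paper}
Section \ref{S3} expands the effect of changing the law of one column. Section \ref{S4} locates the singular values. Section \ref{S5} describes the derivatives of invariant functions, and Section \ref{S6} uses this description to bound each term of the expansion. Theorem \ref{Main} and its corollaries are proved in Section \ref{S7}, and Theorem \ref{Sharp} in Section \ref{S8}.

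\section{Concentration framework}\label{S3}

The following conventions hold until the end of the proof of Theorem \ref{Main}. Since $d_E$ increases with $E$, we assume that $\eps\le1/12$ and $r=\lfloor n^{3/4-\eps}\rfloor$, and we take $n$ large. We fix a small $\delta>0$ and set $c=\delta/8$. Constants $C$ depend on $\eps$, $\delta$ and $A$. We write
\[a\lesssim b\quad\text{if}\quad a\le Cn^{C_0\delta}b\ \text{ for a numerical constant }C_0.\]
Finitely many values of $C_0$ occur, none of which depends on $\delta$. We choose $\delta$ so that $C_0\delta\le\eps/1000$ for all of them.

\begin{defi}
A vector is \emph{admissible} if it is centered, with covariance $\Sigma$ and Poincar\'e constant $n^\delta$. A $p\times n$ matrix is admissible if its columns are independent and admissible, possibly with different laws.
\end{defi}

If $y,y'$ are independent and admissible, so is $y_\theta=\sqrt\theta\,y+\sqrt{1-\theta}\,y'$ for $\theta\in[0,1]$. An admissible matrix has Poincar\'e constant $n^\delta$. Hence each of its $1$-Lipschitz functions deviates from its mean by $\lesssim1$, outside an event of probability $n^{-200}$ \cite[Chapter 3]{Led01}.

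All tensors in this section have order at most $71$.

\begin{lem}\label{Cumulants}
Let $y$ be admissible, with cumulant tensors $\kappa_k$. For $k\ge3$, every vector $v$ and every matrix $N$,
\begin{equation}\label{flat}
\|\kappa_k(v,\cdot)\|\lesssim\|v\|,\qquad\|\kappa_k(N,\cdot)\|\lesssim\|N\|,\qquad\|\kappa_k\|^2\lesssim n.
\end{equation}
For $L\ge3$ there is a tensor $\tau_L(y)$ with $\E\|\tau_L\|^2\lesssim n$ such that, for all smooth $\phi$ with bounded derivatives,
\[\E[y^\top\nabla\phi(y)]=\sum_{k=2}^{L-1}\frac{\langle\kappa_k,\E D^k\phi(y)\rangle}{(k-1)!}+\E\langle\tau_L,D^L\phi(y)\rangle.\]
\end{lem}

\begin{proof}
Let $u$ be a square integrable function of $y$. By the Poincar\'e inequality, $\nabla\psi\mapsto\Cov(u,\psi)$ is a bounded linear form on gradients. The Riesz theorem gives a vector field $\cB u$ such that $\Cov(u,\psi)=\E\langle\cB u,\nabla\psi\rangle$ and $\E\|\cB u\|^2\le n^\delta\Var u$. Iterating on each coordinate,
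\[\Cov(u,\psi)=\sum_{l=1}^{L-2}\langle\E\cB^lu,\E D^l\psi\rangle+\E\langle\cB^{L-1}u,D^{L-1}\psi\rangle,\qquad\E\|\cB^lu\|^2\lesssim\Var u.\]
Take $\psi=e^{t^\top y}$ with $t$ small. We see that the symmetrization of $\E\cB^lu$ is the Taylor coefficient of order $l$ of $t\mapsto\E[ue^{t^\top y}]/\E e^{t^\top y}$.

Let $\Lambda(t)=\log\E e^{t^\top y}$. For $u=v^\top y$ this function is $v^\top\nabla\Lambda$, which gives the first and third bounds. The expansion follows by summing over $u=y_i$, $\psi=\partial_i\phi$.

For $u=y^\top Ny$, we have $\Var u\lesssim\|N\|^2$ and the function is $\langle N,\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda\rangle$. The coefficients of the second summand are obtained by applying to $N$ tensor products of two operators $v\mapsto\kappa_j(v,\cdot)$, so their norms are $\lesssim\|N\|$. This gives the second bound.
\end{proof}

Apply the lemma to $y$ and $y'$, with primes for the tensors of $y'$. The terms of order two cancel, and we get
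\begin{multline}\label{path}
\frac d{d\theta}\E\phi(y_\theta)=\sum_{k=3}^{L-1}\frac{\big\langle\theta^{\frac k2-1}\kappa_k-(1-\theta)^{\frac k2-1}\kappa'_k,\ \E D^k\phi(y_\theta)\big\rangle}{2(k-1)!}\\
+\frac12\E\big\langle\theta^{\frac L2-1}\tau_L-(1-\theta)^{\frac L2-1}\tau'_L,\ D^L\phi(y_\theta)\big\rangle.
\end{multline}

A \emph{cumulant product} is a tensor product of cumulants of admissible vectors, each of order at least $3$. We call \emph{slots} the arguments of a tensor.

\begin{lem}\label{Products}
In a cumulant product, contract some slots with vectors and some pairs of slots with matrices, all of Euclidean norm at most $1$. If $u$ factors are left untouched, the result has squared norm $\lesssim n^u$.
\end{lem}

\begin{proof}
Perform the contractions one by one. We check that the tensor formed by the factors already touched keeps a norm $\lesssim1$. A contraction inside this tensor does not increase its norm. A contraction inside one new factor is covered by \eqref{flat}. A matrix $N$ joining an old factor to a new factor $\kappa$ amounts to applying $v\mapsto\kappa(Nv,\cdot)$ to one slot. A matrix joining two new factors amounts to applying to $N$ the tensor product of two operators $v\mapsto\kappa(v,\cdot)$. All these operators have norm $\lesssim1$. Finally each untouched factor has squared norm $\lesssim n$.
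\end{proof}

\begin{prop}\label{OneColumn}
Let $y,y'$ be admissible, and let $\phi$ be even and smooth with bounded derivatives. Then
\[\E\phi(y)-\E\phi(y')-\tfrac1{24}\langle\kappa_4-\kappa_4',\E D^4\phi(y')\rangle\]
is an integral of terms $\E\langle h,D^k\phi(\tilde y)\rangle$ against a signed measure of bounded mass that does not depend on $\phi$. In each term $\tilde y$ is admissible, $\E\|h\|^2\lesssim n^8$, and one of the following holds:
\begin{enumerate}[(a)]
\item $6\le k\le23$, $h$ is a cumulant product and $\tilde y=y'$;
\item $24\le k\le71$ and $h$ is a cumulant product;
\item $48\le k\le71$ and $h$ is random.
\end{enumerate}
\end{prop}

\begin{proof}
Integrate \eqref{path} with $L=48$. Whenever a term $\langle h,\E D^k\phi(y_\theta)\rangle$ has $k\le23$, write it as its value at $\theta=0$ plus the integral of its derivative, given by \eqref{path} for the function $\langle h,D^k\phi\rangle$. Each round raises the order by at least $3$, so the process stops with tensors made of at most $8$ factors. It produces terms of the three types, together with
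\[\sum_{k=3}^5\frac1{k!}\langle\kappa_k-\kappa_k',\E D^k\phi(y')\rangle.\]
Do this for the three pairs of laws $(y,y')$, $(-y,y')$, $(-y',y')$, and add the results with weights $\frac12,\frac12,-\frac12$. Since $\phi$ is even, the left-hand sides add up to $\E\phi(y)-\E\phi(y')$. The terms of orders $3$ and $5$ cancel, and the term of order $4$ is unchanged.
\end{proof}

\section{Properties of the resolvent and of the singular values}\label{S4}

Let $\V=\R^p\oplus\R^n$, and let $e_1,\dots,e_n$ be the canonical basis of the second summand. To $Y\in\R^{p\times n}$ we associate the $\min(p,n)$ singular values $s_a$ of $Y/\sqrt n$, and the operator on $\V$
\[H=\frac1{\sqrt n}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.\]
We write $Y^g$, $H^g$ when the columns are Gaussian with covariance $\Sigma$. Let $\varsigma$ be the image of $p\,\nu|_{(0,\infty)}$ by the square root, let $\cS$ be its support, and set $\omega=n^{-1/100}$.

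\begin{defi}
$Y$ is \emph{regular} if every $s_a$ is within $\omega$ of $\cS$, and if $|\#\{a:s_a\in I\}-\varsigma(I)|\le n\omega$ for every interval $I$.
\end{defi}

\begin{prop}\label{Regular}
Let $Y$ be admissible.
\begin{enumerate}
\item If $\psi$ is $1$-Lipschitz and supported in a fixed compact set, then $\op{\E\psi(H)-\E\psi(H^g)}\le Cn^{-1/40}$.
\item $Y$ is regular with probability at least $1-n^{-100}$.
\end{enumerate}
\end{prop}

Much sharper estimates are known under related hypotheses \cite{FMPW26,MM26}. We prove the weak form that we need from three facts on the Gaussian case. Let $\eta=n^{-1/32}$.
\begin{enumerate}[(G1)]
\item For bounded $z$ with $\Im z=\eta$, the expected Stieltjes transform of the ESD of $\frac1nY^gY^{g\top}$ is within $Cn^{-1}\eta^{-9}$ of that of $\nu$ \cite[Theorem 2.3]{Cho22}.
\item With probability at least $1-n^{-10}$, the spectrum of $H^g$ is within $n^{-1/5}$ of $\pm\cS\cup\{0\}$. This is the spectral inclusion of \cite[Theorem 2.10]{BBvH23}, whose error is $O(n^{-1/4}\log n)$ here. The Dyson equation of the free model is the Mar\v cenko--Pastur equation, so the spectrum of that model is $\pm\cS\cup\{0\}$.
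\item $\E s_a(Y^g)\ge C^{-1}$ for all $a$, by Assumption \ref{Ass}(2) and \cite[Theorem II.13]{DS01}.
\end{enumerate}

\begin{proof}
\emph{First step: comparison of resolvents.} Let $R=\eta(H-x-i\eta)^{-1}$ with $x\in\R$, so that $\op R\le1$. Let $Y_\theta=\sqrt\theta\,Y+\sqrt{1-\theta}\,Y^g$. Consider one of the two pairs of functions
\[(f,t)=(u^\top Rv,\ 1)\ \text{ with }\|u\|=\|v\|=1,\qquad(f,t)=(\Tr|R|^{14m},\ \Tr|R|^{2m}),\]
where $m$ is a bounded integer. We claim that
\begin{equation}\label{compare}
\Big|\frac d{d\theta}\E f(Y_\theta)\Big|\le Cn^{-1/5}\big(1+\E t(Y_\theta)\big).
\end{equation}

Let $\partial_j^kf$ be the derivative of order $k$ in the column $j$. Evaluated at $h_1,\dots,h_k\in\R^p$, it equals $(\eta\sqrt n)^{-k}$ times a sum of boundedly many products of $k$ bilinear forms $b^\top A_ib'$. The $2k$ arguments are the $h_i$ and $k$ copies of $e_j$, and $\op{A_i}\le1$. For $k\le7$, one of the matrices, say $A_1$, has trace norm at most $t$. Indeed it has rank one in the first case, and is a product of at least $2m$ factors $R$ or $\bar R$ in the second.

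Suppose that $l\le\lfloor k/2\rfloor$ of the forms have both arguments among the $h_i$. Contract with the cumulant of order $k$ of the column $j$, and sum over $j$. By \eqref{flat}, each of these $l$ forms costs $C\sqrt n$, and the others cost $1$. Now decompose $A_1$ into rank one matrices. If it is one of the $l$ forms, we save its factor $\sqrt n$. Otherwise it has an argument $e_j$, and the sum over $j$ costs $\sqrt n$ instead of $n$. For $3\le k\le7$ the total is therefore
\[\lesssim\eta^{-k}n^{(l+1-k)/2}\,t\le\eta^{-8}n^{-1/2}\,t.\]
Moreover $\|\partial_j^8f\|\le C\eta^{-8}n^{-2}$. Thus \eqref{path} with $L=8$, applied to each column, proves \eqref{compare}.

\emph{Second step: test functions.} The Poisson smoothing of $\psi$ at height $\eta$ is within $C\eta\log n$ of $\psi$. Its value at $H$ is $(\pi\eta)^{-1}\int\psi(x)\,\Im R\,dx$. With \eqref{compare}, this proves (1).

The same smoothing and (G1) then give $|\E\sum_a\psi(s_a)-\int\psi\,d\varsigma|\le Cn^{39/40}$ when $\psi$ is $1$-Lipschitz and supported in a fixed compact subset of $(0,\infty)$. Use trapezoids of slope $n^{1/80}$ with corners on a grid of mesh $n^{-1/80}$, concentration, and the bound $\varsigma(I)\le Cn|I|$. Outside an event of probability $n^{-150}$, the counts in all intervals of that compact set are correct up to $Cn^{79/80}$.

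\emph{Third step: outliers.} Let $x\ge0$ be at distance at least $2\sqrt\eta$ from $\cS\cup\{0\}$, and let $M_m=\sup_\theta\E\Tr|R(Y_\theta)|^{2m}$. For $m\ge10$, (G2) gives $\E\Tr|R(Y^g)|^{14m}\le C/n$. Hence $M_{7m}\le Cn^{-1/5}(1+M_m)$ by \eqref{compare}. Starting from $M_{10}\le Cn$, six iterations give a fixed $m$ with $M_m\le Cn^{-1/5}$.

Each $s_a(Y_\theta)$ is within $\eta$ of its mean outside an event of probability $n^{-200}$. If this mean were equal to $x$, we would have $M_m\ge2^{-m-1}$. So it is within $2\sqrt\eta$ of $\cS\cup\{0\}$ for every $\theta$. By (G3) and continuity in $\theta$, it stays near $\cS$. Since $3\sqrt\eta\le\omega$, this completes the proof of (2).
\end{proof}

\section{Derivatives of invariant functions}\label{S5}

This section is deterministic. We fix a regular matrix $Y$ and an arbitrary subspace $E\subset\R^p$ of dimension $r$.

Call a measurable $F:\R^{p\times n}\to[-1,1]$ a \emph{test} if $F(O_1XO_2^\top)=F(X)$ for all $O_2\in O(n)$ and all $O_1\in O(p)$ fixing $E$ pointwise. Every function with values in $[-1,1]$ of the observation of $\frac1nXX^\top$ along $E$ is a test.

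The function $f(X)=\E F(X+\sigma Z)$ is smooth and has the same invariance. Its derivatives are Hermite coefficients of $F(X+\sigma\,\cdot)$, so Bessel's inequality gives
\begin{equation}\label{Bessel}
\|D^kf(X)\|\le\sqrt{k!}\,\sigma^{-k}\quad\text{for all }X.
\end{equation}
We view $D^kf(Y)\in(\R^p\otimes\R^n)^{\otimes k}$ as an element of $\V^{\otimes2k}$, with $k$ \emph{left} slots and $k$ \emph{right} slots. For a tensor $\cA$ of the same type we set
\[[\cA]_{Y,E}=\sup_{F\text{ test}}|\langle D^kf(Y),\cA\rangle|.\]
This definition also makes sense when $Y$ is not regular.

\subsection{Introduction of the spaces $\cP$ and $\cW$}
Let $w=n^{-\delta}$ and $J=\lceil800/\delta\rceil$. Cut $\cS$ into intervals of length between $w$ and $2w$, and attach each point within $\omega$ of $\cS$ to a nearest one. We obtain at most $C/w$ disjoint intervals $I$, called \emph{cells}. Each has length at most $3w$ and contains at least $nw^{3/2}/C$ singular values.

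On each cell, choose an orthonormal basis in $L^2(\varsigma|_I)$ of the polynomials of degree at most $J$, and extend these functions by zero. Such a polynomial is comparable to its maximum over $I$ on a subinterval of $I\cap\cS$ of length $w/C$. By Assumption \ref{Ass}(3), each basis function $\varphi$ therefore satisfies $\varphi^2\le C/(nw^{3/2})$. The cells and these functions do not depend on $Y$.

Write $Y=\sqrt n\sum_as_au_av_a^\top$. We call \emph{basic} the following operators on $\V$, where $\varphi$ is a basis function and $\Pi_0$ is the projector on $\ker H$:
\[\sum_a\varphi(s_a)\,b_ab_a'^\top\quad(b,b'\in\{u,v\}),\qquad|p-n|^{-1/2}\,\Pi_0.\]
There are $\lesssim1$ of them. By regularity and an integration by parts, their Gram matrix differs from the identity by $\lesssim\omega$. We define
\[\cP=\operatorname{span}\{\text{basic operators}\},\qquad\cW=\operatorname{span}\{N\xi:N\in\cP,\ \xi\in E\}\subset\V.\]
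The space $\cP$ is stable under transposition, and
\begin{equation}\label{sizes}
\dim\cP\lesssim1,\qquad\dim\cW\lesssim r,\qquad\op N\lesssim n^{-1/2}\|N\|\ \text{ for }N\in\cP.
\end{equation}

A \emph{matching} $\pi$ is a set of disjoint pairs among the $2k$ slots. The other slots are called \emph{free}. Let $\cT_\pi\subset\V^{\otimes2k}$ be the tensor product of one copy of $\cP$ for each pair and one copy of $\cW$ for each free slot. Let $\Pi_\pi$ be the orthogonal projector on $\cT_\pi$.

\begin{lem}\label{Orth}
For $k\le71$ and $\pi\ne\pi'$, $\op{\Pi_\pi\Pi_{\pi'}}\lesssim\sqrt{r/n}$.
\end{lem}

\begin{proof}
Since $\dim\cP\lesssim1$, it suffices to bound the scalar product of two tensors of the following form. The first has a unit matrix of $\cP$ on each pair of $\pi$, and a unit tensor $t$ over $\cW$ on the free slots. The second is built in the same way from $\pi'$ and $t'$.

The graph $\pi\cup\pi'$ consists of isolated slots, cycles and paths. The isolated slots contract $t$ with $t'$, leaving a tensor of norm at most $1$. A cycle gives a trace of modulus at most $1$, which is $\lesssim1/n$ if its length exceeds $2$. A path contracts two of the remaining slots with a matrix $\Pi_\cW N_1\cdots N_l\Pi_\cW$, where $l\ge1$ and $\Pi_\cW$ projects on $\cW$. By \eqref{sizes}, this matrix has Euclidean norm $\lesssim\sqrt{r/n}$. As $\pi\neq\pi'$, there is a path or a cycle of length greater than $2$.
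\end{proof}

\subsection{Structure of the derivatives}

\begin{thm}\label{Structure}
For $k\le71$ and every test, $D^kf(Y)$ is within $C\sigma^{-k}n^{-100}$ of $\sum_\pi\cT_\pi$. Consequently
\[[\cA]_{Y,E}\le C\sigma^{-k}\Big(\sum_\pi\|\Pi_\pi\cA\|+n^{-100}\|\cA\|\Big).\]
\end{thm}

\begin{proof}
\emph{First step: a group of almost symmetries.} Group the singular values by cells, so that $Y=\sqrt n\sum_IU_IS_IV_I^\top$ with $S_I$ diagonal of size $n_I$. Let $\cV_I$ be the orthogonal complement of $U_I^\top E$ in $\R^{n_I}$, and let $\cV_0=\ker H\cap E^\perp$. All these spaces have dimension at least $\ell=nw^{3/2}/C$. Set
\[\Gamma=SO(\cV_0)\times\prod_ISO(\cV_I).\]
An element $g_I$, extended to $\R^{n_I}$ by the identity, acts on $\V$ by $U_Iz\mapsto U_Ig_Iz$ and $V_Iz\mapsto V_Ig_Iz$. The first factor acts on $\cV_0$. The group $\Gamma$ preserves $\R^p$ and $\R^n$ and fixes $E$ pointwise, so it leaves $f$ invariant.

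Choose orthonormal bases of $\cV_0$ and of the $\cV_I$. Let $(\Omega_\alpha)$ be the corresponding elementary generators $bb'^\top-b'b^\top$ of the Lie algebra. An element $\Omega$ of this algebra moves $Y$ by
\[\Omega\cdot Y=\sqrt n\sum_IU_I[\Omega_I,S_I]V_I^\top.\]
The spectrum of $S_I$ has diameter at most $3w$, so that
\begin{equation}\label{move}
\Big\|\sum_\alpha t_\alpha\,\Omega_\alpha\cdot Y\Big\|\le C\sqrt n\,w\,\|t\|.
\end{equation}

\emph{Second step: inversion of the Casimir operator.} Let $T_k=D^kf(Y)$. We have $D^kf(g\cdot Y)=g\cdot T_k$ for $g\in\Gamma$, and by differentiation
\begin{equation}\label{Ward}
\Omega_\alpha\cdot T_k=T_{k+1}[\Omega_\alpha\cdot Y].
\end{equation}
Let $\mathcal DT=(\Omega_\alpha\cdot T)_\alpha$. Then $\mathcal D^*\mathcal D$ is the sum of the Casimir operators of the factors of $\Gamma$, and its kernel is the space of invariant tensors. On the representation of $SO(m)$ of highest weight $(\lambda_i)$, the Casimir operator equals $\sum_i\lambda_i(\lambda_i+m-2i)$. This is at least $m-1$ unless the representation is trivial. So the pseudo-inverse $\mathcal D^+$ has norm at most $(\ell-1)^{-1/2}$.

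Define an operator lowering $k+1$ to $k$ by
\[\cL T=\mathcal D^+\big(T[\Omega_\alpha\cdot Y]\big)_\alpha.\]
By \eqref{move}, $\op\cL\le Cw\sqrt{n/\ell}\le Cw^{1/4}$. Let $\overline T$ denote the projection of $T$ on the invariant tensors. Then \eqref{Ward} reads $T_k=\overline T_k+\cL T_{k+1}$, and we iterate:
\[T_k=\sum_{i<J}\cL^i\,\overline T_{k+i}+\cL^JT_{k+J}.\]
Since $w^{1/4}/\sigma\le n^{-\delta/8}$, the last term has norm at most $C\sigma^{-k}n^{-100}$ by \eqref{Bessel}.

\emph{Third step: invariant theory.} We show that $\cL^i\overline T\in\sum_\pi\cT_\pi$ for every invariant $\overline T$ and $i<J$. Keep $\Gamma$, $U_I$, $V_I$ and $\overline T$ fixed, and let $S=(S_I)$ range over all families of symmetric matrices, on which $\Gamma$ acts by conjugation. The operator $\cL$ is linear in $S$. It is equivariant because $\sum_\alpha\Omega_\alpha\otimes\Omega_\alpha$ is invariant. Thus $S\mapsto\cL^i\overline T$ is an equivariant homogeneous polynomial of degree $i$, that is, the contraction of an invariant tensor with $S^{\otimes i}$.

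The spaces $\V$ and $\R^{n_I}$ are sums of trivial representations and of copies of $\cV_0$ and of the $\cV_I$. The order $2k+2i$ is less than $\ell$. By the first fundamental theorem for the orthogonal groups \cite[Chapter 5]{GW09}, the invariant tensors are spanned by products of fixed vectors and of scalar products between two copies of the same space $\cV_0$ or $\cV_I$.

Contract such a product with $S^{\otimes i}$, and follow the chain of contractions that starts at each of the $2k$ remaining slots. Let $Q_I$, $Q_0$ be the projectors on $\cV_I$, $\cV_0$. We obtain a scalar times a tensor product of vectors and matrices of the forms
\[B(Q_IS_I)^jU_I^\top\xi,\qquad\Pi_0\xi,\qquad BQ_I(S_IQ_I)^jB'^\top,\qquad Q_0,\]
where $\xi\in E$, $j\le i$ and $B,B'\in\{U_I,V_I\}$.

Now give $S$ its actual value, and expand each $Q_I$ as the identity minus the projector on $U_I^\top E$. The vectors belong to $\cW$. The first matrix is $BS_I^jB'^\top\in\cP$ plus an element of $\cW\otimes\cW$, and likewise $Q_0-\Pi_0\in\cW\otimes\cW$. This proves the first assertion.

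By Lemma \ref{Orth}, if $T=\sum_\pi T_\pi$ with $T_\pi\in\cT_\pi$, then $\sum_\pi\|T_\pi\|^2\le2\|T\|^2$. With \eqref{Bessel}, this gives the second assertion.
\end{proof}

\section{Estimates of the projections}\label{S6}

\subsection{Average over the directions}
Let $\rho=r/n$, and let $\mathrm{fr}(\pi)$ be the number of free slots of $\pi$. Let $\|\cA\|_\pi$ be the largest norm obtained by contracting each pair of $\pi$ in $\cA$ with a matrix of spectral norm at most $n^{-1/2}$. Such matrices have Euclidean norm at most $C$. For a random subspace, each free slot gains a factor $\rho$.

\begin{lem}\label{Average}
For a fixed regular $Y$, a fixed tensor $\cA$ and $k\le71$,
\[\E_E\|\Pi_\pi\cA\|^2\lesssim\sum_{\hat\pi\supset\pi}\rho^{\,\mathrm{fr}(\hat\pi)+|\hat\pi\setminus\pi|}\,\|\cA\|_{\hat\pi}^2+n^{-200}\|\cA\|^2.\]
\end{lem}

\begin{proof}
Let $E$ be spanned by independent standard Gaussian vectors $\xi_1,\dots,\xi_r$. Then $\cW$ is spanned by the $N\xi_i$, where $N$ ranges over the basic operators that vanish on $\R^n$.

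A combination of these vectors with a unit vector of coefficients is Gaussian. Its covariance has trace $1+o(1)$ and spectral norm $\lesssim1/n$. So its squared norm is within $1/10$ of $1$ outside an event of probability $\exp(-n^{0.9})$. Take a $\frac14$-net of the sphere of coefficients, whose dimension is $\lesssim r$. Outside an event of probability $n^{-200}$, the Gram matrix of the $N\xi_i$ is then at least $1/2$.

In that case $\|\Pi_\pi\cA\|^2$ is at most $C$ times the sum of the squares of all contractions of $\cA$ with basic operators on the pairs and vectors $N\xi_i$ on the free slots. There are $\lesssim1$ choices for the operators, so we fix them. Let $m=\mathrm{fr}(\pi)$, and let $\tau$ be the tensor left after contracting the pairs. We must bound
\[\sum_{i_1,\dots,i_m}\E\,\tau(N_1\xi_{i_1},\dots,N_m\xi_{i_m})^2.\]

Expand the product of the $\xi$'s into Wick products. A term is indexed by $l$ disjoint pairs of free slots, on which the indices $i$ agree. This leaves $r^{m-l}$ choices of indices. Each new pair is contracted with a matrix $NN'^\top$, of spectral norm $\lesssim n^{-1/2}\cdot n^{-1/2}$. Each of the $m-2l$ other slots receives an operator of norm $\lesssim n^{-1/2}$. If $\hat\pi$ is the enlarged matching, the second moment of the term is thus $\lesssim n^{-l}n^{-(m-2l)}\|\cA\|_{\hat\pi}^2$. Summing over the indices gives $\rho^{m-l}\|\cA\|^2_{\hat\pi}$, and $m-l=\mathrm{fr}(\hat\pi)+l$.
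\end{proof}

\subsection{Power counting}
For a tensor $h$ of order $k$ on $\R^p$ and $\cJ\subset\{1,\dots,n\}$, let
\[h^\cJ=\sum_{j\in\cJ}h\otimes e_j^{\otimes k},\qquad\text{so that}\qquad\langle D^kf,h^\cJ\rangle=\sum_{j\in\cJ}\langle\partial_j^kf,h\rangle.\]
When $k=4$, a matching is \emph{split} if it consists of two pairs of left slots and two pairs of right slots.

\begin{lem}\label{Count}
Let $k\le71$ and $q=\rho^{\mathrm{fr}(\pi)}\|h^\cJ\|_\pi^2$.
\begin{enumerate}
\item If $|\cJ|=1$, then $q\lesssim n^{-k/4}\|h\|^2$.
\item If $|\cJ|=1$ and $h$ is a cumulant product, then $q\lesssim n^{-k/6}$.
\item If $h$ is a cumulant product and $k\ge6$, then $q\lesssim n^{-4\eps}$.
\item If $h$ is a cumulant of order $4$, then $q\lesssim n^{-4\eps}$ unless $\pi$ is split, in which case $q\lesssim1$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $\pi$ has $a$ left-right pairs, $b$ right-right pairs, $m_L$ free left slots and $m_R$ free right slots. Then $a+2b+m_R=k$.

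In the term of index $j$, a left-right pair inserts into $h$ a vector $Ne_j$ of norm at most $n^{-1/2}$. A right-right pair gives a scalar $|N_{jj}|\le n^{-1/2}$. Since $1/n\le\rho^2$,
\[n^{-a-b}\rho^{m_R}\le\rho^k\le n^{-k/4},\]
which proves (1).

For a cumulant product, Lemma \ref{Products} bounds the squared norm of the term $j$ by $\lesssim n^{u-a-b}$, where $u$ counts the factors with only free slots. We have $3u\le m_L\le k$ and $n\rho^3\ge1/2$. Hence
\[q_L:=\rho^{m_L}n^u\le C(n\rho^3)^{k/3}\le Cn^{k/12},\]
which proves (2).

The terms of different indices $j$ are orthogonal if $m_R\ge1$. If $m_R=0$ we use the triangle inequality. Therefore $q\lesssim q_Lq_R$, with
\[q_R=n\rho^k\ \text{ if }m_R\ge1,\qquad q_R=n^{2-a-b}\le n^{2-k/2}\ \text{ if }m_R=0.\]
For $k\ge6$ this gives $q\lesssim n^{1-k/6-k\eps}+n^{2-5k/12}$, which proves (3).

For $k=4$, we have $u=1$ if $m_L=4$ and $u=0$ otherwise. So $q_L\le\max(\rho,n\rho^4)\le n^{-4\eps}$ if $m_L\ge1$, and $q_L=1$ if $m_L=0$. Similarly $q_R\le\max(n\rho^4,n^{-1})\le n^{-4\eps}$, unless $a=m_R=0$, when $q_R=1$. Both exceptions occur together exactly when $\pi$ is split.
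\end{proof}

\subsection{The split matchings}
These are the only terms through which the dependence structure remains visible. They do not depend on $E$.

\begin{lem}\label{Split}
Let $Y$ be admissible, $\pi$ be split and $h=\kappa_4-\kappa_4'$, where the cumulants are those of the vectors $y,y'$ of Theorem \ref{Main}. Then
\[\E\big[\mathbf 1_{Y\text{ regular}}\,\|\Pi_\pi h^\cJ\|\big]\le C\big(\dd+n^{-1/300}\big).\]
\end{lem}

\begin{proof}
Let $e=\sum_{j\in\cJ}e_j^{\otimes4}$. For a regular $Y$,
\[\|\Pi_\pi h^\cJ\|^2\le C\sum_{N,N'}h(N,N')^2\cdot\sum_{M,M'}e(M,M')^2,\]
where $N,N'$ are the basic operators on $\R^p$ and $M,M'$ those on $\R^n$. View $h$ and $e$ as operators on matrices. Both have spectral norm $\lesssim1$ and Euclidean norm $\lesssim\sqrt n$.

Let $\Theta$ be the orthogonal projector on the span of the $P_a$. Since $y$ and $y'$ have the same covariance, $\|\Theta h\Theta\|=\dd$. We claim that, for each $N$,
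\begin{equation}\label{scalar}
\E\big[\mathbf 1_{Y\text{ regular}}\,\|h(1-\Theta)N\|^2\big]\lesssim\omega.
\end{equation}

The matrix $N$ is the upper left block of $\varphi(|H|)$, where $\varphi$ is a basis function or $|p-n|^{-1/2}\mathbf 1_{\{0\}}$. Make $\varphi$ continuous by joining it linearly to zero over a length $\omega$ on each side. Let $\tilde N$ be the corresponding block, which is defined for every $Y$, and let $\tilde N^g$ be its Gaussian version. We bound three differences.
\begin{itemize}
\item If $Y$ is regular, at most $Cn\omega$ singular values are affected, so $\|N-\tilde N\|^2\lesssim\omega$.
\item The map $Y\mapsto\tilde N$ has Lipschitz constant $\lesssim(n\omega)^{-1}$ for the Euclidean norms. The Poincar\'e inequality, applied to each coordinate, gives
\[\E\|h(1-\Theta)(\tilde N-\E\tilde N)\|^2\lesssim(n\omega)^{-2}\|h\|^2\lesssim\omega.\]
\item Proposition \ref{Regular}(1) gives $\|\E\tilde N-\E\tilde N^g\|^2\lesssim n^{-1/20}\omega^{-2}\le\omega$.
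\end{itemize}
Finally $\E\tilde N^g$ commutes with every orthogonal matrix that commutes with $\Sigma$, so $(1-\Theta)\E\tilde N^g=0$. This proves \eqref{scalar}.

The $N\otimes N'$ are almost orthonormal. By Bessel's inequality and \eqref{scalar},
\[\Big(\sum h(N,N')^2\Big)^{1/2}\le2\dd+\zeta,\qquad\E[\mathbf 1_{Y\text{ regular}}\,\zeta^2]\lesssim\omega.\]
The same argument applies to $e$, with $\Theta$ the projector on the multiples of $I_n$. There $\|\Theta e\Theta\|=|\cJ|/n\le1$. We conclude with the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of the main results}\label{S7}

\begin{proof}[Proof of Theorem \ref{Main}]
Let $Y^{(i)}$ have independent columns, the first $i$ distributed as $y$ and the others as $y'$. For every $E$,
\[d_E(K,K')\le\sum_{i=1}^n\Delta_i(E),\qquad\Delta_i(E)=\sup_{F\text{ test}}\big|\E f(Y^{(i)})-\E f(Y^{(i-1)})\big|.\]

Assume $i\le n/2$. The function $f$ is even in the column $i$, so Proposition \ref{OneColumn} applies conditionally on the other columns. Let $\cJ=\{i,\dots,n\}$. Since $f$ is invariant under permutations of the columns, $\E\partial_j^kf(Y^{(i-1)})$ is the same for all $j\in\cJ$. The term of order four and the terms of type (a) are therefore bounded by
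\[\frac2n\,\E[h^\cJ]_{Y^{(i-1)},E}.\]
The terms of types (b) and (c) are bounded by $\E[h^{\{i\}}]_{\tilde Y,E}$ for admissible matrices $\tilde Y$. These bounds do not depend on the test, and the tensors and matrices in them do not depend on $E$.

We average over $E$. By \eqref{Bessel}, Proposition \ref{Regular}(2) and $\E\|h^\cJ\|^2\lesssim n^9$, the matrices that are not regular contribute $\lesssim n^{-40}$. For the regular ones we use Theorem \ref{Structure}. We bound the projections by Lemma \ref{Split} when $k=4$ and $\pi$ is split, and by Lemmas \ref{Average} and \ref{Count} otherwise. If $\pi$ is not split but $\hat\pi$ is, Lemma \ref{Average} supplies an extra factor $\rho\le n^{-4\eps}$. The contributions are:
\begin{itemize}
\item at most $Cn^{-1}\sigma^{-4}(\dd+n^{-1/300})$ for the split matchings;
\item $\lesssim n^{-1-2\eps}$ for the other matchings of order four, and for type (a);
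\item $\lesssim n^{-k/12}\le n^{-2}$ for type (b);
\item $\lesssim n^{-k/8}n^4\le n^{-2}$ for type (c).
\end{itemize}
Hence $\E_E\Delta_i\le Cn^{-1}(\sigma^{-4}\dd+n^{-c})$. For $i>n/2$ we exchange the roles of $y$ and $y'$, and use $Y^{(i)}$ with $\cJ=\{1,\dots,i\}$. Summing over $i$ ends the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Haar}]
Here $\dd=\big|\Var\|y\|^2-\Var\|y'\|^2\big|/p$. For a fixed orthogonal $O$, take $y'=Oy$. Then $\dd=0$, and $K'$ has the law of $OKO^\top$. By convexity of the total variation distance, the bound of Theorem \ref{Main} remains true when $O$ is an independent Haar matrix. The eigenvectors of $OKO^\top$ are then Haar distributed and independent of $\lambda$. The spectrum is a.s.\ simple, so $(\lambda,B_E^\top U)$ is obtained from the observation by drawing signs. This proves (1).

In (2), sufficiency follows from Theorem \ref{Main}. Conversely, $\Tr K$ and $\Tr K'$ are observed and have the same mean. Their centered fourth moments are bounded, by the Poincar\'e inequality, and their variances differ by $\gamma\dd$. A maximal coupling and the Cauchy--Schwarz inequality give $\gamma\dd\le C\,d_E(K,K')^{1/2}$ for every $E$.
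\end{proof}

\begin{proof}[Proof of Corollary \ref{NoNoise}]
We use the reverse heat flow of \cite{EPRSY10}. Let $g=e^{-V}$, $t=n^{-2c}$ and
\[g_t=\sum_{k<M}\frac{(-t/2)^k}{k!}\,g^{(2k)},\]
with $M\ge2$ fixed. Each $g^{(k)}/g$ is bounded, so $g_t=(1+O(t))g$. Thus $g_t$ is a probability density with bounded Poincar\'e constant, mean zero and variance $1-t$.

The derivative in $t$ of $g_t*\mathcal N(0,t)$ has $L^1$ norm $O(t^{M-1})$, so this law is within $O(t^M)$ of $g$. Therefore $X$ is within $O(n^2t^M)$ in total variation of $Y+\sqrt t\,Z$, where $Y$ has i.i.d.\ entries of density $g_t$. Take $M$ large and apply Corollary \ref{Haar}(1).
\end{proof}

\section{Optimality of the exponent}\label{S8}

\begin{proof}[Proof of Theorem \ref{Sharp}]
Let $\chi$ be an even function with $|\chi|\le1/2$ such that, under $\mathcal N(0,1/2)$, $\chi$ is orthogonal to $1$ and $t^2$, and $\kappa:=\E[t^4\chi(t)]>0$. Choose signs $\epsilon_1,\dots,\epsilon_p$ with sum zero, setting $\epsilon_p=0$ if $p$ is odd. Let the coordinates $y_i$ be independent, with densities $1+\epsilon_i\chi$ with respect to $\mathcal N(0,1/2)$. The Poincar\'e constant is bounded. The fourth cumulant of $y_i$ is $\epsilon_i\kappa$, so $\dd=0$.

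Let $Q$ be the projector on $E$ and $q_1,\dots,q_p\in E$ its columns. The observer can compute
\[T=n\sum_i\epsilon_i\big(q_i^\top(K-I_p)q_i\big)^2.\]
Set $D=\sum_iQ_{ii}^4$ and $D'=\sum_{i\ne l}Q_{il}^4$. By convexity $D\ge r^4/p^3$, which tends to infinity. The vector $(Q_{il})_{l\ne i}$ is rotation invariant with norm at most $1$, so $\E_ED'\le C$.

Fix $E$. In either model, let $x_1,\dots,x_n$ be the noisy columns, which have covariance $I_p$. Let $\phi_i(x)=(q_i^\top x)^2-\|q_i\|^2$. Then
\[T=\frac1n\sum_{j,j'}\sum_i\epsilon_i\,\phi_i(x_j)\phi_i(x_{j'}),\qquad\E T=\sum_i\epsilon_i\Var\phi_i(x_1).\]
The means in the two models differ by
\[\kappa\sum_{i,l}\epsilon_i\epsilon_lQ_{il}^4\ge\kappa(D-D'-1).\]

By the Poincar\'e inequality, the covariance matrix of $(\phi_i(x_1))_i$ is dominated by $C(Q_{il}^2)_{i,l}$. The part $j\ne j'$ of $T$ has variance at most twice the squared Euclidean norm of this covariance matrix, hence at most $C(D+D')$. Using the Poincar\'e inequality again and $\op Q\le1$, the part $j=j'$ has variance at most
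\[\frac Cn\,\E\Big\|\sum_i\epsilon_i\,\phi_i(x_1)\,(q_i^\top x_1)\,q_i\Big\|^2\le\frac Cn\sum_i\E\big[\phi_i(x_1)^2(q_i^\top x_1)^2\big]\le C.\]

With probability tending to one over $E$, we have $D'+1\le D/2$. The means then differ by at least $\kappa D/2$, while both variances are at most $CD$. Chebyshev's inequality gives $d_E(K,K')\ge1-C/D$, which tends to $1$.
\end{proof}

\end{document}
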